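\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathrm{MMD}}
\newcommand{\Mtot}{\mathrm{MMD}^2_{\mathrm{tot}}}
\newcommand{\PX}{\mathrm{P}_{\mathbf{X}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Kernel-based ANOVA decomposition with dependent inputs -- Nonnegative terms and sharp dimension-free bounds}
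\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent inputs, Da Veiga's kernel-based ANOVA decomposition splits the generalized variance of a model output into nonnegative terms, and the total sensitivity index of any group of inputs is the sum of the terms that involve it. For dependent inputs the same formula gives signed terms, whose absolute sum can be exponential in the dimension even under very weak dependence. We construct a decomposition for dependent inputs whose terms are nonnegative, add up to the generalized variance, and reproduce the total indices of all groups simultaneously within a factor $1+50r/\gamma$. Here $r$ is the spectral norm of the matrix of partial maximal correlations of the inputs, and $\gamma$ is their Efron--Stein constant. The factor does not otherwise depend on the dimension, the model or the kernel, no density or graphical structure is assumed, and the original decomposition is recovered under independence. The bound is sharp up to the numerical constant: every input law forces a factor at least $1/\gamma$, and Gaussian examples force $1+r/(2\gamma)$. Our terms are not quadratic in the model. We prove that this is necessary, since quadratic terms can be forced to lose a factor of order $\sqrt d/(\log d)^{3/2}$ with $d$ weakly dependent inputs.
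\end{abstract}

\section{Introduction}

Global sensitivity analysis (GSA) seeks to divide the variability of a model output among the inputs and their interactions. For independent inputs the ANOVA decomposition does this exactly \citep{hoe48,sob93}. Each group of inputs receives a nonnegative share of the variance, and the error made by ignoring a set of inputs, called its total index, is the sum of the shares of the groups that meet it. \citet{sdv21} extended this structure to moment-independent indices built on the maximum mean discrepancy (MMD) and on the Hilbert--Schmidt independence criterion (HSIC). His decompositions assume independence. For dependent inputs he turned to Shapley effects \citep{owe14}, which give one number per input and do not separate the interactions.

Total indices remain meaningful under dependence, as approximation errors \citep{hart18}. The difficulty is to find nonnegative shares that account for them. \citet{idr23} observed that the MMD decomposition holds for any input law as a M\"obius identity, but its terms can then be negative. Generalized Hoeffding decompositions \citep{chas12,idr25,fer26} lead to covariance terms of either sign. Transforming the inputs into independent variables \citep{mara15} restores nonnegativity, but the shares then refer to the new variables. \citet{lar26} obtained monotone HSIC indices for dependent inputs; these give positive weight to any input that is statistically dependent on the output, even if the model does not use it. Closest in spirit to our work are the approximate Efron--Stein decompositions of \citet{gur22} for almost independent variables. Their errors are additive, with constants that depend on the number of variables.

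Here we extend the MMD decomposition to dependent inputs. We keep nonnegativity and the normalization, and we reproduce all the total indices within a multiplicative factor, which we call the distortion. A distortion larger than one is unavoidable for every dependent law. We show that $1+50r/\gamma$ is always achievable, where $r$ and $\gamma$ are two standard coefficients of the input law, and that this is the correct order of magnitude. As far as we know, the result is new even for Sobol' indices. The construction examines the inputs one at a time, in a random order adapted to the model. We also show that nonnegative terms given by fixed quadratic forms cannot achieve a dimension-free bound.

Section \ref{sec:gsa} recalls the MMD decomposition, formulates the problem and introduces the two coefficients. Section \ref{sec:main} contains the construction, the main theorem, its consequences for sensitivity indices and Shapley effects, and the lower bounds. Section \ref{sec:ex} works out several families of input laws. The longer proofs are in Appendix \ref{sec:proofs}.

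\section{Global sensitivity analysis with dependent inputs}\label{sec:gsa}

Let $\bX=(X_1,\ldots,X_d)$ have an arbitrary law $\PX$, and let $Y=\eta(\bX)\in\mathcal Y$. All variables take values in standard Borel spaces. We write $[d]=\{1,\ldots,d\}$, and $\bX_A$ and $\bX_{-A}$ for the inputs with indices in $A\subseteq[d]$ and outside $A$. Unnormalized indices are denoted by $\Sr$ and normalized ones by $S$. The following assumption is in force throughout.

\begin{assumption}\label{as:k}
The output kernel $k$ is measurable and positive semidefinite, its reproducing kernel Hilbert space $\G$ is separable, and $\EE k(Y,Y)<\infty$. The generalized variance $\Mtot=\EE k(Y,Y)-\EE k(Y,Y')$, where $Y'$ is an independent copy of $Y$, is positive.
\end{assumption}

\subsection{MMD-based indices and their ANOVA decomposition}

Let $\HH=\mathbb L^2(\PX;\G)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The model is represented by $f=k(Y,\cdot)\in\HH$. Define the orthogonal projections
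\[
E_Ag=\EE(g\mid\bX_{-A}),\qquad D_A=I-E_A,
\]
written $E_l$ and $D_l$ when $A=\{l\}$. The kernel mean embedding of $\mathrm P_{Y\mid\bX_{-A}}$ is $E_Af$, and the MMD is the distance between embeddings. Hence $\Mtot=\|f-\EE f\|^2$, and the total MMD-based index of $A$ is
\[
S_A^T=\frac{\Sr_A^T}{\Mtot},\qquad
\Sr_A^T=\Mtot-\EE\,\M^2(\mathrm P_Y,\mathrm P_{Y\mid\bX_{-A}})=\|D_Af\|^2 .
\]
Thus $\Sr_A^T$ is the squared distance from $f$ to the functions that ignore $\bX_A$. The closed index is $S_A^{\mathrm{cl}}=1-S^T_{[d]\setminus A}$. The linear kernel $k(y,y')=yy'$ gives the total and closed Sobol' indices.

The theorem we extend is the following. It was proved for kernels with a Mercer expansion, by applying the classical decomposition to each feature.

\begin{theorem}[ANOVA decomposition for MMD, Theorem 3 of \citealp{sdv21}]\label{th:sdv}
Suppose that the inputs are independent, and let
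\begin{equation}\label{eq:mobius}
\M_B^2=\sum_{C\subseteq B}(-1)^{|B|-|C|}\,\EE\,\M^2(\mathrm P_Y,\mathrm P_{Y\mid\bX_C}).
\end{equation}
These terms are nonnegative, their sum is $\Mtot$, and $\Sr^T_A=\sum_{B\cap A\ne\emptyset}\M^2_B$ for every $A$.
\end{theorem}

\subsection{Nonnegative decompositions and their distortion}

\begin{definition}[Distortion]\label{def:dist}
A \emph{nonnegative decomposition} is a family $(m_B)_{\emptyset\ne B\subseteq[d]}$ of nonnegative numbers with sum $\Mtot$. It has \emph{distortion} at most $\kappa$ if, for some $c>0$,
\begin{equation}\label{eq:dist}
c\,\Sr_A^T\le\sum_{B\cap A\ne\emptyset}m_B\le\kappa c\,\Sr^T_A\qquad\text{for all }A\subseteq[d].
\end{equation}
We write $\kappa^*(\PX)$ for the infimum of the $\kappa$ such that every model and kernel admit a nonnegative decomposition of distortion at most $\kappa$.
\end{definition}

Taking $A=[d]$ gives $1/\kappa\le c\le1$. So the middle term of (\ref{eq:dist}) lies between $\Sr_A^T/\kappa$ and $\kappa\Sr_A^T$, however small $\Sr^T_A$ is. This matters for screening, where the small total indices are the ones of interest. Theorem \ref{th:sdv} gives distortion $1$ for independent inputs.

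The next example shows that (\ref{eq:mobius}) can be very far from nonnegative. It also explains why the definition is based on total indices.

\begin{proposition}\label{prop:pairs}
Let $\bX$ consist of $n$ independent pairs of standard Gaussian variables with correlation $\rho\in(0,1)$. Take $Y=\prod_{i=1}^n(X_{2i-1}+X_{2i})$ and the linear kernel. Then the terms (\ref{eq:mobius}) satisfy $\sum_B|\M^2_B|=(1+2\rho)^n\,\Mtot$. Moreover, if nonnegative numbers $m_B$ satisfy $cS_A^{\mathrm{cl}}\le\sum_{B\subseteq A}m_B\le\kappa cS^{\mathrm{cl}}_A$ for some $c>0$ and all $A$, then $\kappa\ge(1+\rho)^n$.
\end{proposition}

\begin{proof}
The index $S^{\mathrm{cl}}_A$ is a product over the pairs. A pair contributes $0$, $(1+\rho)/2$ or $1$ when $A$ contains none, one or both of its members. The M\"obius transform is then also a product, with factors $0$, $(1+\rho)/2$ and $-\rho$, which gives the first claim. If $A$ contains exactly one member of each pair, its proper subsets have zero closed index, so $m_A\ge c((1+\rho)/2)^n$. There are $2^n$ such sets, and $\sum_Bm_B\le\kappa c$.
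\end{proof}

\subsection{Two coefficients of dependence}

\begin{definition}\label{def:coef}
For $j\ne l$, the \emph{partial maximal correlation} $\rho_{jl}$ is the least number in $[0,1]$ such that
\[
|\langle u,w\rangle|\le\rho_{jl}\|u\|\|w\|\quad\text{whenever}\quad E_ju=u,\quad E_lw=w,\quad E_{\{j,l\}}u=E_{\{j,l\}}w=0 .
\]
We set $\rho_{ll}=0$, and let $r$ be the spectral norm of the matrix $R=(\rho_{jl})$. The \emph{Efron--Stein constant} $\gamma$ is the largest number in $[0,1]$ such that
\begin{equation}\label{eq:es}
\gamma\|D_Ag\|^2\le\sum_{l\in A}\|D_lg\|^2\qquad\text{for all $g$ and all }A\subseteq[d].
\end{equation}
\end{definition}

In words, $\rho_{jl}$ is the maximal correlation of $X_j$ and $X_l$ when the other inputs are fixed, in the worst case. Expanding in an orthonormal basis of $\G$ shows that real and $\G$-valued functions give the same constants. So $r$ and $\gamma$ depend only on $\PX$, and they are unchanged by invertible transformations of the individual inputs. For finite spin systems, $R$ is the pairwise influence matrix of \citet{lea25}; see also \citet{guo26}.

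\begin{proposition}\label{prop:coef}
\begin{itemize}
\item[(a)] If $\PX$ is equivalent to a product measure, or if $\gamma>0$, then $\gamma\ge1-r$.
\item[(b)] For every law, $\rho_{jl}\le1-\gamma$.
\item[(c)] Suppose that $\PX$ has a positive density $p$ with respect to a product measure, and that the mixed second differences of $\log p$ in the variables $j$ and $l$ are at most $c_{jl}$ in absolute value. Then $\rho_{jl}\le1-e^{-c_{jl}}\le c_{jl}$.
\item[(d)] If $\bX$ is Gaussian and its precision matrix $\Omega$ has unit diagonal, then $\rho_{jl}=|\Omega_{jl}|$ for $j\ne l$, and $\gamma=\lambda_{\min}(\Omega)$.
\end{itemize}
\end{proposition}

We claim no novelty for these facts. Part (a) is a spectral gap criterion in the line of \citet{kas11} and \citet{guo26}, and (d) goes back to \citet{geb41} and \citet{ami96}. Short proofs are included in Appendix \ref{sec:pcoef}. Independent inputs have $r=0$ and $\gamma=1$. The law of Proposition \ref{prop:pairs} has $r=\rho$ and $\gamma=1-\rho$ for every $n$.

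\section{Kernel-based ANOVA decomposition with dependent inputs}\label{sec:main}

\subsection{The decomposition}

For independent inputs, the normalized ANOVA terms are the law of a random subset of $[d]$, known as the spectral sample; see for example \citet{gal20}. It can be drawn by successive tests, as in a projective quantum measurement. Start with $g=f-\EE f$. To \emph{test} input $l$, replace $g$ by $D_lg$ with probability $\|D_lg\|^2/\|g\|^2$, and by $E_lg$ otherwise. The sample consists of the inputs for which the first alternative occurs.

Under dependence the projections do not commute, so testing one input can make $g$ depend on another which the model does not use. We control this effect in two ways. Inputs with small current influence tend to be examined first, and only a random part of the inputs is tested when the dependence is strong.

Applying the Perron--Frobenius theorem to each irreducible block of $R$ gives a vector $v$ with positive entries such that $Rv\le rv$ entrywise. For $M\subseteq[d]$, put
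\begin{equation}\label{eq:param}
a_{jl}=\rho_{jl}\frac{v_l}{v_j},\qquad a_j(M)=\sum_{l\in M}a_{jl}\le r,\qquad
\theta_j(M)=\frac1{(1+10r)(1+10\,a_j(M))}.
\end{equation}
In Algorithm \ref{alg}, $U$ is the set of inputs not yet examined and $M$ is the set of inputs already tested.

\begin{algorithm}[ht]
\caption{Adaptive spectral sample}\label{alg}
\begin{algorithmic}
\STATE Set $U=[d]$, $M=\B=\emptyset$ and $g=f-\EE f$.
\WHILE{$U\ne\emptyset$}
\STATE Draw $l\in U$ with probability $\pi_l$ proportional to $v_l^2/(\theta_l(M)\|D_lg\|^2)$. If $D_lg=0$ for some $l\in U$, draw uniformly among these indices instead.
\STATE Remove $l$ from $U$, and draw a Bernoulli variable $\xi$ with mean $\theta_l(M)$.
\IF{$\xi=1$}
\STATE Add $l$ to $M$.
\STATE With probability $\|D_lg\|^2/\|g\|^2$, add $l$ to $\B$ and replace $g$ by $D_lg$. Otherwise replace $g$ by $E_lg$.
\ENDIF
\ENDWHILE
\STATE Return $\B$.
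\end{algorithmic}
\end{algorithm}

\begin{theorem}[ANOVA decomposition for MMD with dependent inputs]\label{th:main}
Let $\PX$ be any input law with $\gamma>0$. For every model and kernel satisfying Assumption \ref{as:k}, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac{1+10r}{(1+12r)(1+25r/\gamma)}\,S_A^T\ \le\ \PP(\B\cap A\ne\emptyset)\ \le\ \frac{1+10r}{1+6r}\,S_A^T
\qquad\text{for all }A\subseteq[d].
\end{equation}
Consequently the terms $m_B=\Mtot\,\PP(\B=B\mid\B\ne\emptyset)$ form a nonnegative decomposition
\[
\Mtot=\sum_{\emptyset\ne B\subseteq[d]}m_B
\]
of distortion at most
\[
\kappa=1+50\,\frac r\gamma .
\]
If the inputs are independent, then $m_B=\M^2_B$ for every nonempty $B$.
\end{theorem}

Appendix \ref{sec:pmain} contains the proof. Its main point is that, under the selection rule, the chance of adding an input $l\in U$ to $\B$ at the next step is proportional to $v_l^2$, whatever $g$ is. The disturbance that this step causes to any group $A$ can then be charged to the chance of detecting an input of $A$ at the same step. The case $r=0$ is Theorem \ref{th:sdv}, without a Mercer expansion.

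\begin{remark}
The proof applies to every nonconstant $f\in\HH$. For a stochastic simulator one can take $f=\EE(k(Y,\cdot)\mid\bX)$, which decomposes $\EE\,\M^2(\mathrm P_Y,\mathrm P_{Y\mid\bX})$. Also, $R$ may be replaced in the algorithm and in the bound by any symmetric entrywise upper bound with zero diagonal.
\end{remark}

\subsection{Sensitivity indices and Shapley effects}

\begin{definition}
In the setting of Theorem \ref{th:main}, the index of a group $B$, the total index of a group $A$ and the effect of an input $l$ are
\[
\widetilde S_B=\frac{m_B}{\Mtot},\qquad
\widetilde S^T_A=\sum_{B\cap A\ne\emptyset}\widetilde S_B,\qquad
\widetilde{Sh}_l=\sum_{B\ni l}\frac{\widetilde S_B}{|B|}.
\]
\end{definition}

The $\widetilde S_B$ are nonnegative with sum one, and so are the $\widetilde{Sh}_l$. The last formula is that of \citet{owe14} for independent inputs. Recall that the MMD-Shapley effect $Sh^{\M}_l$ is the Shapley value of the game $A\mapsto S_A^T$ \citep[Lemma 3]{sdv21}.

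\begin{corollary}\label{cor:ind}
With $\kappa=1+50r/\gamma$, for all $A$ and $l$,
\[
\frac{S_A^T}{\kappa}\le\widetilde S_A^T\le\kappa S^T_A,\qquad
\Big|\sum_{B\subseteq A}\widetilde S_B-S_A^{\mathrm{cl}}\Big|\le1-\frac1\kappa,\qquad
\big|\widetilde{Sh}_l-Sh_l^{\M}\big|\le2\Big(1-\frac1\kappa\Big).
\]
If $k$ is characteristic, all the terms involving $l$ vanish if and only if $Y$ is almost surely a function of $\bX_{-l}$.
\end{corollary}

\begin{proof}
The first bound follows from (\ref{eq:dist}). Both indices lie in $[0,1]$, so $|\widetilde S^T_A-S^T_A|\le1-1/\kappa$. Taking complements gives the second bound. The third holds because $\widetilde{Sh}_l$ is the Shapley value of $A\mapsto\widetilde S^T_A$, and a Shapley value is an average of differences of two values of the game. Finally $\widetilde S_l^T=0$ if and only if $D_lf=0$, and $y\mapsto k(y,\cdot)$ is injective when $k$ is characteristic.
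\end{proof}

In particular, an input that the model does not use has $\widetilde{Sh}_l=0$. Shapley effects lack this property under dependence, which motivated the allocations of \citet{her24}. Here it holds for every interaction term as well.

The decomposition also transfers inequalities from independent to dependent inputs.

\begin{corollary}[Transfer of inequalities]\label{cor:transfer}
Let $\alpha_A,\beta_A\ge0$ be such that $\sum_A\alpha_AS_A^T\le\sum_A\beta_AS_A^T$ for the total Sobol' indices of all models with $d$ independent inputs. Then, for every input law with $\gamma>0$, every model and every kernel,
\[
\sum_A\alpha_AS_A^T\le\Big(1+50\frac r\gamma\Big)\sum_A\beta_AS_A^T .
\]
\end{corollary}

\begin{proof}
The model $\prod_{l\in B}X_l$ with independent random signs gives $\sum_{A:A\cap B\ne\emptyset}\alpha_A\le\sum_{A:A\cap B\ne\emptyset}\beta_A$. Multiply by $m_B$, sum over $B$ and use (\ref{eq:dist}).
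\end{proof}

When $\alpha$ is supported on $[d]$, this is the variance analogue of the approximate Shearer inequalities discussed by \citet{cap15}.

\subsection{Optimality}

\begin{theorem}[Lower bounds on the distortion]\label{th:lower}
\begin{itemize}
\item[(a)] Every input law satisfies $\kappa^*(\PX)\ge1/\gamma$. Moreover, $\kappa^*(\PX)<\infty$ if and only if $\gamma>0$, and $\kappa^*(\PX)=1$ if and only if the inputs are independent.
\item[(b)] For every $\gamma\in(0,1)$ and every even $d$, there is a Gaussian law with Efron--Stein constant $\gamma$ and $r=(d-1)(1-\gamma)$ such that $\kappa^*(\PX)\ge1+r/(2\gamma)$.
\end{itemize}
Both lower bounds remain true if only the linear kernel, or only a fixed Gaussian kernel, is allowed.
\end{theorem}

See Appendix \ref{sec:plower} for the proof. Since $r\ge1-\gamma$ whenever $\gamma>0$, the examples in (b) cover the whole possible range of $r$ up to a factor $3$. Thus only the numerical constant in the bound $1+50r/\gamma$ can be improved.

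Many constructions give terms that are, before normalization, nonnegative quadratic forms of a scalar model. Examples are Sobol' terms computed after a change of variables, Sobol' terms averaged over product measures, and HSIC terms with a linear output kernel. No construction of this kind can give Theorem \ref{th:main}.

\begin{theorem}[Quadratic decompositions are not dimension-free]\label{th:quad}
There is an absolute constant $c_0>0$ such that, for every $\varepsilon\in(0,1/2]$ and all sufficiently large $d$, some law on $\{0,1\}^d$ with full support, $r\le\varepsilon$ and $\gamma\ge1-\varepsilon$ has the following property. Let $(q_B)_{B\ne\emptyset}$ be positive semidefinite quadratic forms on real functions on $\{0,1\}^d$. Suppose that, for every nonconstant $\eta$, a positive multiple of $(q_B(\eta))_B$ is a nonnegative decomposition of distortion at most $\kappa$ for the linear kernel. Then
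\[
\kappa\ge c_0\frac{\sqrt{\varepsilon d}}{(\log d)^{3/2}} .
\]
\end{theorem}

This is proved in Appendix \ref{sec:pquad}. The forms may depend on the input law in any way. For the same laws, Theorem \ref{th:main} gives distortion at most $1+100\varepsilon$.

\section{Examples}\label{sec:ex}

The upper bounds below hold for every model and kernel. They therefore cover categorical, functional and distribution-valued outputs.

\paragraph{Weakly dependent inputs.}
Suppose that $\PX$ is equivalent to a product measure and that $r<1$. By Proposition \ref{prop:coef}(a),
\[
\kappa^*(\PX)\le1+\frac{50r}{1-r}.
\]
By Proposition \ref{prop:coef}(c), the condition $r<1$ holds as soon as the matrix $(c_{jl})$, with zero diagonal, has spectral norm less than one. The log-density may have interactions of all orders, and the ratio of its density to the product of the marginal densities may grow exponentially with $d$.

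\paragraph{Gaussian copulas.}
For a Gaussian copula with continuous marginals, Proposition \ref{prop:coef}(d) gives both coefficients. Consider the autoregressive correlation matrix $(\varphi^{|j-l|})$ with $|\varphi|<1$. Its inverse is proportional to the tridiagonal matrix with diagonal $(1,1+\varphi^2,\ldots,1+\varphi^2,1)$ and off-diagonal entries $-\varphi$. So $R$ is similar to a nonnegative matrix with row sums at most $2|\varphi|/(1+\varphi^2)<1$, and
\[
\kappa^*(\PX)\le1+\frac{100|\varphi|}{(1-|\varphi|)^2}\qquad\text{for every }d.
\]

\paragraph{Graphical models.}
Suppose that the inputs form a Markov random field on a graph of maximal degree $\Delta$. Then $\rho_{jl}=0$ for nonadjacent inputs, so $r\le\Delta(1-\gamma)$ by Proposition \ref{prop:coef}(b). If $\gamma>0$, Theorems \ref{th:main} and \ref{th:lower} give
\[
\frac1\gamma-1\ \le\ \kappa^*(\PX)-1\ \le\ 50\Delta\Big(\frac1\gamma-1\Big).
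\]
This determines the optimal excess distortion of each such law within a factor $50\Delta$, however strong the dependence is.

\section{Conclusion}

The MMD-based ANOVA decomposition extends to dependent inputs with nonnegative terms and the same normalization. The price is a factor $1+O(r/\gamma)$ on the total indices, and this order cannot be improved.

Some limitations remain. Under dependence, a decomposition of small distortion need not be unique. Closed indices are controlled only additively, and Proposition \ref{prop:pairs} rules out a dimension-free multiplicative bound for them. We have not optimized the constant $50$, nor treated HSIC. Finally, Algorithm \ref{alg} defines population quantities through nested conditional expectations, and we leave their efficient estimation open.

\appendix

\section{Proofs}\label{sec:proofs}

The partial maximal correlations enter the proof of Theorem \ref{th:main} only through the following elementary fact about two projections.

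\begin{lemma}\label{lem:two}
For $j\ne l$ and $g\in\HH$, we have $\langle D_jg,D_lg\rangle\ge-\rho_{jl}\|D_jg\|\|D_lg\|$.
\end{lemma}

\begin{proof}
Subtracting $E_{\{j,l\}}g$ from $g$ changes neither side, so assume $E_{\{j,l\}}g=0$. Put $u=E_jg$ and $w=E_lg$, so that $|\langle u,w\rangle|\le\rho_{jl}\|u\|\|w\|$. Write $g=g_0+g_1$ with $g_0\in\Pi=\operatorname{span}(u,w)$ and $g_1\perp\Pi$. Then
\[
D_jg=g_1+(g_0-u),\qquad D_lg=g_1+(g_0-w),\qquad g_0-u\perp u,\qquad g_0-w\perp w .
\]
If $\dim\Pi\le1$, one of $g_0-u$ and $g_0-w$ is zero. Otherwise these vectors lie on the normals to $u$ and $w$ in the plane $\Pi$, and the normals make the same angle as the lines spanned by $u$ and $w$. In both cases
\[
\langle D_jg,D_lg\rangle\ge\|g_1\|^2-\rho_{jl}\|g_0-u\|\|g_0-w\|\ge-\rho_{jl}\|D_jg\|\|D_lg\| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:coef}}\label{sec:pcoef}

(a) Let $L=\sum_{l\in A}D_l$. Lemma \ref{lem:two} gives $\|Lg\|^2\ge(1-r)\sum_{l\in A}\|D_lg\|^2$, that is, $L^2\ge(1-r)L$. By the spectral theorem, $L\ge1-r$ on the orthogonal complement of $\ker L=\bigcap_{l\in A}\ker D_l$. This kernel equals $\ker D_A$, by Fubini's theorem in the first case and by (\ref{eq:es}) in the second.

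(b) Take unit vectors $u,w$ as in Definition \ref{def:coef} with $\alpha=\langle u,w\rangle\ge0$, and let $g=u+w$. Then $\|D_{\{j,l\}}g\|^2=2(1+\alpha)$. Also $\|D_jg\|^2=\|D_jw\|^2\le\|w-\alpha u\|^2=1-\alpha^2$, and likewise for $l$. So (\ref{eq:es}) gives $\gamma\le1-\alpha$.

(c) Fix the other inputs. The conditional density of $(X_j,X_l)$ satisfies
\[
p(s,t)\,p(s',t')\ge e^{-c_{jl}}p(s,t')\,p(s',t).
\]
Integrating in $(s',t')$ shows that it dominates $e^{-c_{jl}}$ times the product of its marginals. It is therefore a mixture of this product, with weight $e^{-c_{jl}}$, and another coupling of the same marginals. The product contributes nothing to a covariance, and the Cauchy--Schwarz inequality bounds the rest.

(d) Given the other inputs, $(X_j,X_l)$ is Gaussian with correlation $-\Omega_{jl}$, and the maximal correlation of a Gaussian pair is the absolute value of its correlation \citep{geb41}. For the second claim, center $\bX$. On linear functions, $D_l$ is the projection $p_l$ onto the unit vector $(\Omega\bX)_l$. These vectors form a basis with Gram matrix $\Omega$, so $\sum_lp_l$ has the same spectrum as $\Omega$. On the $n$th Wiener chaos, identified with symmetric tensors, $E_l$ acts as $(I-p_l)^{\otimes n}\le(I-p_l)\otimes I^{\otimes(n-1)}$. Hence $\sum_lD_l\ge\lambda_{\min}(\Omega)$ on centered functions, with equality for a linear function. Conditioning on $\bX_{-A}$ replaces $\Omega$ by a principal submatrix, whose least eigenvalue is no smaller. This gives (\ref{eq:es}) for every $A$. \qed

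\subsection{Proof of Theorem \ref{th:main}}\label{sec:pmain}

We follow a regularized total index along the algorithm. It is defined through a resolvent, whose parameters are shifted to absorb the error of each step. This device is reminiscent of the barrier method of \citet{bss12}. We use throughout that
\begin{equation}\label{eq:a}
a_{jl}a_{lj}=\rho_{jl}^2,\qquad v_l^2a_{lj}=v_j^2a_{jl},\qquad \sum_la_{jl}\le r,\qquad a_{ll}=0 .
\end{equation}

\paragraph{Regularized total indices.}
For $J\subseteq[d]$ and $s\in(0,\infty)^J$, let $L=\sum_{j\in J}D_j/s_j$ and
\[
Q_s^J(g)=\|g\|^2-\langle g,(I+L)^{-1}g\rangle .
\]
This is a quadratic form with $0\le Q^J_s(g)\le\|g\|^2$, and it vanishes when $J=\emptyset$. We have
\begin{align}
Q^J_s(g)&=\min_{u\in\HH}\Big\{\|g-u\|^2+\sum_{j\in J}\frac{\|D_ju\|^2}{s_j}\Big\}\label{eq:P}\\
&=\max_{z_j\in\ran D_j}\Big\{\|g\|^2-\Big\|g-\sum_{j\in J}z_j\Big\|^2-\sum_{j\in J}s_j\|z_j\|^2\Big\}.\label{eq:D}
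\end{align}
Indeed, the first objective minus the second is $\|g-u-\sum_jz_j\|^2+\sum_js_j\|z_j-D_ju/s_j\|^2$. This vanishes at $u=(I+L)^{-1}g$, $z_j=D_ju/s_j$, where the common value is $\langle g,g-u\rangle$. By (\ref{eq:D}), $Q^J_s(g)$ is convex in $s$ and nonincreasing in each $s_j$.

If $s_j\le\bar s$ for all $j$, with $\bar s>0$, then
\begin{equation}\label{eq:compare}
\frac{\gamma}{\gamma+\bar s}\|D_Jg\|^2\le Q_s^J(g)\le\|D_Jg\|^2 .
\end{equation}
For the upper bound take $u=E_Jg$ in (\ref{eq:P}). For the lower bound, (\ref{eq:es}) shows that the objective in (\ref{eq:P}) is at least $\|D_Jg-D_Ju\|^2+(\gamma/\bar s)\|D_Ju\|^2$; now minimize over $D_Ju$.

\paragraph{The effect of one test.}
In the next two lemmas we fix $J$, an index $l\notin J$ and $\lambda>0$, and we write
\begin{equation}\label{eq:deltat}
Q_s=Q^J_s,\qquad \delta=(\lambda a_{jl})_{j\in J},\qquad t=\frac1\lambda\sum_{j\in J}a_{lj}.
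\end{equation}
Inequalities between parameter vectors are entrywise.

\begin{lemma}\label{lem:split}
For all $s\in(0,\infty)^J$, $x\in\ran E_l$ and $y\in\ran D_l$,
\begin{itemize}
\item[(a)] $Q_{s+\delta}(x+y)\le Q_s(x)+Q_s(y)+t\|y\|^2$,
\item[(b)] $Q_s(x+y)\ge Q_{s+4\delta}(x)+Q_{s+4\delta}(y)-t\|y\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s'\in(0,\infty)^J$, let $u$ and $z_j=D_ju/s'_j$ be the optimizers for $Q_{s'}(x)$, so that $u+\sum_jz_j=x$. Take the inner product of this identity with $D_lu$. Since $D_lx=0$, Lemma \ref{lem:two} gives
\[
\|D_lu\|^2=-\sum_j\frac{\langle D_lu,D_ju\rangle}{s'_j}\le\|D_lu\|\sum_j\rho_{jl}\|z_j\| .
\]
Since $x\perp y$, we have $Q_{s'}(x+y)-Q_{s'}(x)-Q_{s'}(y)=-2\langle y,u\rangle=-2\langle y,D_lu\rangle$. Using $\rho_{jl}^2=a_{jl}a_{lj}$, we obtain
\begin{equation}\label{eq:cross}
|Q_{s'}(x+y)-Q_{s'}(x)-Q_{s'}(y)|\le2\sum_j\rho_{jl}\|y\|\|z_j\|\le t\|y\|^2+\sum_j\delta_j\|z_j\|^2 .
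\end{equation}

For (a), take $s'=s+\delta$. Inserting these $z_j$ in (\ref{eq:D}) for $Q_s(x)$ gives $Q_s(x)\ge Q_{s'}(x)+\sum_j\delta_j\|z_j\|^2$. Combine this with (\ref{eq:cross}) and $Q_{s'}(y)\le Q_s(y)$.

For (b), take $s'=s+2\delta$. Inserting this $u$ in (\ref{eq:P}) for $Q_{s+4\delta}(x)$ gives
\[
Q_{s+4\delta}(x)\le Q_{s'}(x)-\sum_j\frac{2\delta_js'_j}{s'_j+2\delta_j}\|z_j\|^2\le Q_{s'}(x)-\sum_j\delta_j\|z_j\|^2,
\]
because $s'_j\ge2\delta_j$. Combine this with (\ref{eq:cross}) and $Q_s\ge Q_{s'}\ge Q_{s+4\delta}$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $Q^+$ be the form with index set $J\cup\{l\}$, parameters $s$ on $J$ and parameter $\sigma>0$ at $l$. Let $\theta\in(0,1]$, $g\in\HH$, $x=E_lg$ and $y=D_lg$.
\begin{itemize}
\item[(a)] If $s',s''\in(0,\infty)^J$ satisfy $s\ge(1-\theta)s'+\theta(s''+\delta)$, and $\sigma\ge(1+2t)/\theta-1$, then
\[
Q^+(g)\le(1-\theta)Q_{s'}(g)+\theta Q_{s''}(x)+\theta(1+2t)\|y\|^2 .
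\]
\item[(b)] For all $s$ and $\sigma$,
\[
Q^+(g)\ge(1-\theta)Q_s(g)+\theta Q_s(x)+\theta(1-\theta\sigma)\|y\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) In (\ref{eq:D}) for $Q^+(g)$, write $z_l=\theta w$ with $w\in\ran D_l$, and $Z=\sum_{j\in J}z_j$. We have
\[
\|g-\theta w-Z\|^2=(1-\theta)\|g-Z\|^2+\theta\|g-w-Z\|^2-\theta(1-\theta)\|w\|^2 .
\]
The hypothesis on $\sigma$ reads $\theta\sigma-(1-\theta)\ge2t$. With the hypothesis on $s$ and (\ref{eq:D}), the objective is therefore at most
\[
(1-\theta)Q_{s'}(g)+\theta\Big\{\|g\|^2-\|g-w\|^2+Q_{s''+\delta}(g-w)-2t\|w\|^2\Big\}.
\]
Here $\|g\|^2-\|g-w\|^2=\|y\|^2-\|y-w\|^2$. Lemma \ref{lem:split}(a) gives $Q_{s''+\delta}(g-w)\le Q_{s''}(x)+(1+t)\|y-w\|^2$. So the expression in braces is at most
\[
Q_{s''}(x)+\|y\|^2+t\|y-w\|^2-2t\|w\|^2\le Q_{s''}(x)+(1+2t)\|y\|^2 .
\]

(b) Choose $z_l=\theta y$ in (\ref{eq:D}) and maximize over the other $z_j$. This gives
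\[
Q^+(g)\ge\big(2\theta-(1+\sigma)\theta^2\big)\|y\|^2+Q_s(g-\theta y).
\]
Since $g-\theta y=(1-\theta)g+\theta x$ and $Q_s$ is quadratic,
\[
Q_s(g-\theta y)=(1-\theta)Q_s(g)+\theta Q_s(x)-\theta(1-\theta)Q_s(y).
\]
The claim follows from $Q_s(y)\le\|y\|^2$.
\end{proof}

\paragraph{The recursion.}
Fix $A\subseteq[d]$ and put $N=1+10r$. A state is a triple $(U,M,g)$, where $U$ and $M$ are disjoint subsets of $[d]$ and $g\in\HH$. Let $h(U,M,g)$ be $\|g\|^2$ times the probability that the algorithm, started from this state, adds some element of $A$ to $\B$. We set $h=0$ when $g=0$.

Consider a state with $U\ne\emptyset$ and $g\ne0$, and write $\theta_l=\theta_l(M)$. For $l\in U$ and a function $F$ of the state, define
\begin{align*}
T_lF={}&(1-\theta_l)F(U\setminus\{l\},M,g)+\theta_lF(U\setminus\{l\},M\cup\{l\},E_lg)\\
&+\1_{\{l\notin A\}}\,\theta_lF(U\setminus\{l\},M\cup\{l\},D_lg).
\end{align*}
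Conditioning on the first step gives
\begin{equation}\label{eq:rec}
h=\sum_{l\in U}\pi_lT_lh+\Gamma,\qquad \Gamma=\sum_{l\in A\cap U}\pi_l\theta_l\|D_lg\|^2 .
\end{equation}
Suppose that $F$ vanishes when $U=\emptyset$ or $g=0$, and let $\beta$ be a constant. The coefficients of $T_l$ are nonnegative, so induction on $|U|$ shows that
\begin{equation}\label{eq:principle}
F\ge\sum_{l\in U}\pi_lT_lF+\beta\Gamma\ \text{ in all other states}\quad\Longrightarrow\quad F\ge\beta h.
\end{equation}
The same holds with both inequalities reversed.

By the selection rule, there is $\omega\ge0$, depending on the state, such that $\pi_l\theta_l\|D_lg\|^2=\omega v_l^2$ for every $l\in U$. If some $D_lg$ with $l\in U$ vanishes, this holds with $\omega=0$. Let $t_l=\lambda^{-1}\sum_{j\in A\cap U}a_{lj}$, which is the number $t$ of (\ref{eq:deltat}) for $J=(A\cap U)\setminus\{l\}$. By (\ref{eq:a}), we have $t_l\le r/\lambda$ and
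\begin{equation}\label{eq:balance}
\sum_{l\in U}\pi_l\theta_lt_l\|D_lg\|^2=\frac\omega\lambda\sum_{j\in A\cap U}v_j^2\sum_{l\in U}a_{jl}\le\frac r\lambda\,\Gamma .
\end{equation}

Let $h_0$ be the value of $h$ in the initial state $([d],\emptyset,f-\EE f)$, so that $h_0=\Mtot\,\PP(\B\cap A\ne\emptyset)$. Below, a number $\epsilon>0$ keeps the parameters positive.

\paragraph{Upper bound.}
Take $\lambda=N/2$ and
\[
F(U,M,g)=Q^{A\cap U}_{s(M)}(g),\qquad s_j(M)=\epsilon+2Na_j(M).
\]
For $l\in U$ we have $s(M\cup\{l\})=s(M)+4\delta$ on $J=(A\cap U)\setminus\{l\}$. Since $a_l(M)\le r$, we also have
\[
\theta_ls_l(M)\le\epsilon+\frac{2a_l(M)}{1+10a_l(M)}\le\epsilon+\frac{2r}N .
\]
If $l\notin A$, Lemma \ref{lem:split}(b) gives
\[
F\ge T_lF-\theta_lt_l\|D_lg\|^2 .
\]
If $l\in A$, Lemma \ref{lem:add}(b) and monotonicity in $s$ give
\[
F\ge T_lF+\theta_l(1-\epsilon-2r/N)\|D_lg\|^2 .
\]
Average with the weights $\pi_l$ and use (\ref{eq:balance}). The hypothesis of (\ref{eq:principle}) follows with $\beta=1-\epsilon-4r/N$. In the initial state $F\le\Sr^T_A$, by (\ref{eq:compare}). Letting $\epsilon\to0$, we get
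\[
\frac{1+6r}{1+10r}\,h_0\le\Sr^T_A .
\]

\paragraph{Lower bound.}
Now take $\lambda=N$ and $\beta=1+2r/N\le6/5$, and let
\[
F(U,M,g)=Q^{A\cap U}_{s(U,M)}(g),\qquad s_j(U,M)=\epsilon+\frac{\beta}{\theta_j(M)}-1+13a_j(U)>0 .
\]
For $l\in U$, put $s=s(U,M)$, $s'=s(U\setminus\{l\},M)$ and $s''=s(U\setminus\{l\},M\cup\{l\})$. Then $s'_j=s_j-13a_{jl}$ and $s''_j=s'_j+10\beta Na_{jl}$. Since $\theta_lN\le1$ and $10\beta+1\le13$,
\begin{equation}\label{eq:budget}
(1-\theta_l)s'_j+\theta_l(s''_j+\delta_j)=s'_j+\theta_lN(10\beta+1)a_{jl}\le s_j .
\end{equation}
If $l\notin A$, then (\ref{eq:budget}), monotonicity and convexity in $s$, and Lemma \ref{lem:split}(a) give
\[
F\le(1-\theta_l)Q^{A\cap U}_{s'}(g)+\theta_lQ^{A\cap U}_{s''+\delta}(g)\le T_lF+\theta_lt_l\|D_lg\|^2 .
\]
If $l\in A$, note that $s_l\ge\beta/\theta_l-1\ge(1+2t_l)/\theta_l-1$. So (\ref{eq:budget}) and Lemma \ref{lem:add}(a) give
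\[
F\le T_lF+\theta_l(1+2t_l)\|D_lg\|^2 .
\]
Averaging and using (\ref{eq:balance}) yields $F\le\sum_l\pi_lT_lF+\beta\Gamma$, and hence $F\le\beta h$. In the initial state, $s_j\le\epsilon+\beta N-1+13r=\epsilon+25r$. Applying (\ref{eq:compare}) and letting $\epsilon\to0$, we get
\[
\frac{\Sr^T_A}{1+25r/\gamma}\le\frac{1+12r}{1+10r}\,h_0 .
\]

\paragraph{The decomposition.}
We have proved (\ref{eq:main}). Its case $A=[d]$ shows that $\PP(\B\ne\emptyset)>0$, so the $m_B$ are well defined. Their distortion is at most the ratio of the two constants in (\ref{eq:main}). With $\zeta=r/\gamma\ge r$, this ratio is
\[
\frac{1+12r}{1+6r}(1+25\zeta)\le\frac{1+37\zeta+300\zeta^2}{1+6\zeta}\le1+50\zeta .
\]
For independent inputs the distortion is $1$, so $\sum_{B\cap A\ne\emptyset}m_B=\Sr^T_A$ for all $A$. Taking complements gives $\sum_{B\subseteq A}m_B=\EE\,\M^2(\mathrm P_Y,\mathrm P_{Y\mid\bX_A})$, and M\"obius inversion gives (\ref{eq:mobius}). \qed

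\subsection{Proof of Theorem \ref{th:lower}}\label{sec:plower}

The middle term of (\ref{eq:dist}) is subadditive in $A$. Suppose that all scalar models admit distortion $\kappa$ for the linear kernel. Then, for every real square integrable $g$,
\begin{equation}\label{eq:subadd}
\|D_{A_1\cup\dots\cup A_n}g\|^2\le\kappa\sum_{i=1}^n\|D_{A_i}g\|^2 .
\end{equation}
The same conclusion holds for the kernel $k(y,y')=e^{-(y-y')^2/2}$, and by scaling for any bandwidth. Indeed, take $Y=\epsilon g$, and let $g'$ be a conditionally independent copy of $g$ given $\bX_{-A}$. By dominated convergence,
\[
\epsilon^{-2}\Sr^T_A=\epsilon^{-2}\,\EE\big(1-e^{-\epsilon^2(g-g')^2/2}\big)\longrightarrow\|D_Ag\|^2\qquad\text{as }\epsilon\to0.
\]

(a) Taking singletons in (\ref{eq:subadd}) gives $\kappa^*\ge1/\gamma$. Together with Theorem \ref{th:main}, this proves the finiteness criterion, and independence gives $\kappa^*=1$. Conversely, if $\kappa^*=1$ then $\gamma=1$, so $R=0$ by Proposition \ref{prop:coef}(b). Hence $E_jE_l=E_{\{j,l\}}$ and the $E_l$ commute. By (\ref{eq:es}) we have $\ker D_A=\bigcap_{l\in A}\ker D_l$, so $E_A=\prod_{l\in A}E_l$. It follows that $E_AE_{[d]\setminus A}=\EE$. Thus $\bX_A$ and $\bX_{-A}$ are independent for every $A$.

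(b) Let $d=2n$, and take the precision matrix $\Omega=\gamma I+(1-\gamma)\1\1^\top$. Proposition \ref{prop:coef}(d) gives the stated values of $r$ and $\gamma$. For $g=b^\top\bX$ we have $\|D_Ag\|^2=b_A^\top(\Omega_{AA})^{-1}b_A$. Let $b$ equal $1$ on one half $A_1$ of $[d]$ and $-1$ on the other half $A_2$. Then
\[
\|D_{[d]}g\|^2=\frac{2n}\gamma,\qquad\|D_{A_1}g\|^2=\|D_{A_2}g\|^2=\frac n{\gamma+n(1-\gamma)} .
\]
So (\ref{eq:subadd}) gives $\kappa\ge1+n(1-\gamma)/\gamma\ge1+r/(2\gamma)$. \qed

\subsection{Proof of Theorem \ref{th:quad}}\label{sec:pquad}

We construct a set $T$ that is evenly spread over all large subcubes, and a weakly dependent law that gives it very little mass. Quadratic terms indexed by large sets $B$ then turn out to be negligible.

Write $|x-y|$ for the Hamming distance. Let $m=\lceil\sqrt{8d\log d/\varepsilon}\,\rceil$, let $V\le(d+1)^{2m}$ be the size of a ball of radius $2m$, and let $K$ be the least integer with $2^K\ge4dV^4$. Then $K=O(m\log d)$. We take $d$ so large that $4m\le d$, $K\le d$ and $96d^{-3/2}\le1$.

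\paragraph{The set.}
There is $T\subseteq\{0,1\}^d$, with all pairwise distances larger than $2m$, whose density in every subcube of dimension at least $K$ lies between $1/(2V)$ and $3/(2V)$.

To see this, give the points independent uniform labels in $[0,1]$. Let $T$ consist of the points whose label is the smallest within distance $2m$. This set is separated as required, and it contains each point with probability $1/V$. The membership events are independent for points at pairwise distances larger than $4m$. A ball of radius $4m$ has at most $V^2$ points, so greedy coloring splits the cube into at most $V^2$ classes of independent events.

If $n$ random variables with values in $[0,1]$ can be split into $\chi$ classes of independent variables, their sum deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/(\chi n))$ \citep[Theorem 2.1]{jan04}. With $n=2^K$, $\chi=V^2$ and $u=n/(2V)$, a given subcube of dimension $K$ fails with probability at most $2e^{-2d}$. There are at most $3^d$ subcubes, so with positive probability none of dimension $K$ fails. Larger subcubes are disjoint unions of these.

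\paragraph{The law.}
Let
\[
p(x)\propto e^{H(x)},\qquad H(x)=-\frac{\varepsilon}{2d}\sum_{y\in T}(m-|x-y|)_+^2 .
\]
By separation, at most one $y\in T$ contributes on any two-dimensional face. The distances from $y$ to the vertices of a face have the form $i,i+1,i+1,i+2$, and the second differences of $i\mapsto(m-i)_+^2$ lie in $[0,2]$. So the mixed second differences of $H$ are at most $\varepsilon/d$ in absolute value. Proposition \ref{prop:coef} gives $r\le\varepsilon$ and $\gamma\ge1-\varepsilon$.

Since $4m\le d$, we have $\binom d{i+1}\ge3\binom di$ for $i<m$, so a ball of radius $m-1$ has at most $V/3$ points. As $|T|\le3\cdot2^{d-1}/V$, it follows that $H=0$ on at least half of the cube. On $T$ we have $H\le-4\log d$. Therefore
\begin{equation}\label{eq:pT}
p(T)\le\frac{3}{Vd^4}.
\end{equation}
Let $\1_x$ be the indicator of the point $x$, and let $x^l$ be $x$ with coordinate $l$ flipped. Along an edge $H$ changes by at most $\varepsilon m/d\le1$, so
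\begin{equation}\label{eq:point}
\frac{p(x)}4\le\frac{p(x)p(x^l)}{p(x)+p(x^l)}=\|D_l\1_x\|^2\le\|D_{[d]}\1_x\|^2\le p(x).
\end{equation}

\paragraph{The quadratic forms.}
Put $h_A(\eta)=\sum_{B\cap A\ne\emptyset}q_B(\eta)$. By hypothesis, for each nonconstant $\eta$ there is $c(\eta)>0$ such that
\begin{equation}\label{eq:hyp}
c(\eta)\|D_A\eta\|^2\le h_A(\eta)\le\kappa c(\eta)\|D_A\eta\|^2\qquad\text{for all }A.
\end{equation}
Let $l\in B$. By (\ref{eq:hyp}), $q_B$ vanishes on the nonconstant functions that do not depend on $x_l$, and by continuity on constants too. Since $q_B$ is positive semidefinite, adding such a function does not change its value. As $\1_x+\1_{x^l}$ is such a function, $w_B(x)=q_B(\1_x)$ is constant on each subcube with free coordinates $B$.

Let $w=\sum_Bw_B$. By (\ref{eq:point}) and (\ref{eq:hyp}),
\begin{equation}\label{eq:each}
\frac{w(x)}{4\kappa}\le\sum_{B\ni l}w_B(x)=h_{\{l\}}(\1_x)\le w(x)\qquad\text{for all $x$ and $l$.}
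\end{equation}

We next compare $w$ with $p$. Let $\phi$ be the first coordinate function, and $c_1=h_{[d]}(\phi)/\|D_{[d]}\phi\|^2>0$. Apply (\ref{eq:hyp}) to $\phi+u\1_x$, with $A=\{2\}$ and with $A=[d]$, and let $u\to0$. This shows that $h_{\{2\}}(\1_x)/\|D_2\1_x\|^2$ lies between $c_1/\kappa$ and $\kappa c_1$. With (\ref{eq:point}) and (\ref{eq:each}), we get
\begin{equation}\label{eq:wp}
\frac{c_1}{4\kappa}\,p(x)\le w(x)\le4\kappa^2c_1\,p(x).
\end{equation}

Let $W_B=\sum_xw_B(x)$ and $W=\sum_BW_B>0$. If $|B|\ge K$, then $T$ has density at least $1/(2V)$ in each subcube with free coordinates $B$, so $W_B\le2V\sum_{x\in T}w_B(x)$. By (\ref{eq:wp}) and (\ref{eq:pT}),
\[
\sum_{|B|\ge K}W_B\le2V\sum_{x\in T}w(x)\le32V\kappa^3p(T)\,W\le\frac{96\kappa^3}{d^4}\,W .
\]
Summing (\ref{eq:each}) over $x$ and $l$ now gives
\[
\frac d{4\kappa}\le\frac1W\sum_B|B|\,W_B\le K+\frac{96\kappa^3}{d^3}.
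\]
Either $\kappa>\sqrt d$, or the last term is at most $1$ and $\kappa\ge d/(4K+4)$. Since $K=O(\sqrt{d/\varepsilon}\,(\log d)^{3/2})$, the theorem follows. \qed

\end{document}
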